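# Choosing the Adjustment Is Free: Matching the Best of Exponentially Many Learners under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference, a well-chosen linear covariate adjustment is known to do no harm. In practice, an analyst must choose among many prediction algorithms, each trained on the outcomes of the experiment itself. Can one do as well as the best of them? The obstacle is that the variance of such an estimator is not a prediction error: it also depends on how each prediction responds to the other treatments. On networks of bounded degree, we construct an explicit, exactly unbiased estimator whose variance at every finite population is within $o(1/n)$ of the smallest variance among $K$ cross-fitted adjustments and their convex combinations, provided that $\log K=o(n)$. The learners must be bounded, but they need not be local, stable or convergent. No estimator has this property when $\log K$ is proportional to $n$. The result follows from a finite-sample oracle inequality that holds on every network and whose leading remainder is optimal up to a constant. As a consequence, a single estimator is asymptotically at least as precise as every member of any countable collection of cross-fitted algorithms.

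## 1. Introduction

Randomized experiments usually record covariates along with treatments and outcomes, and these covariates can sharpen the estimate of a treatment effect. Without interference, Lin (2013) showed that a suitable regression adjustment never loses asymptotic precision, whatever the potential outcomes are.

When treatments spill over through a network, regression can lose precision (Gao and Ding, 2025). Wang and Li (2025) restore the guarantee for the SNIPE estimator of Cortez-Rodriguez et al. (2023). They observe that, although the variance of an adjusted estimator is hard to estimate, its *improvement* over the unadjusted estimator is not. Maximizing the estimated improvement attains the best linear adjustment for a fixed number of covariates. Their discussion asks how covariates should be constructed and selected, and how many can be used.

These are instances of a broader question. An analyst may consider sparse regressions, graph neural networks, label propagation and matrix completion, each with many configurations and each trained on the observed outcomes. Every choice gives an estimator with some randomization variance. Can a single experiment match the smallest of these variances?

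Existing efficiency guarantees for trained predictions require them to converge to fixed functions, so that they can be treated as covariates. This excludes even predicting a unit's outcome from the outcomes of nearby units. Without convergence, the variance contains interactions between one unit's prediction and the other units' treatments. For a black-box learner, these can link every pair of units.

In this paper, we show that the answer is yes, and we determine how many candidates can be handled. Our estimator never estimates a variance or a variance difference. It estimates only the derivative of its own variance in the direction of each candidate.

### 1.1 Overview of results

We propose a recursion that combines jackknife averaging with exponential weights. Theorem 1 compares it with $K$ arbitrary leave-out adjustments whose terms are bounded by $B$. Each competitor is evaluated with up to $L$ randomly chosen treatments withheld. On every network, our mean squared error is at most
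$$
(1+2L^{-2})\times(\text{risk of the best convex combination})+48B^2\log K/L^2 .
$$

Theorem 2 removes the withholding from the benchmark for cross-fitted learners. On networks of bounded degree, we match their actual variances to first order whenever $\log K=o(n)$ (Corollary 1). Corollary 2 gives one estimator that matches countably many algorithms and is simultaneously minimax, among cross-fitted adjustments, over $e^{o(n)}$ classes of populations.

Theorem 3 gives lower bounds that apply to all estimators, biased or not. The term $B^2\log K/L^2$ is optimal, the condition $\log K=o(n)$ is necessary, and without subsampling even three candidates cannot be matched.

### 1.2 Problem setup

There are $n$ units with independent treatments $Z_j\sim\text{Bernoulli}(p_j)$, where $p_j\in(0,1)$ is known. Write $\xi_j=Z_j-p_j$. A known directed network assigns to unit $i$ a neighborhood $\mathcal N_i\ni i$. Let $d$ be the maximum of its in- and out-degrees.

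A *population* is a fixed collection $y=(y_i)$ of functions $y_i:\{0,1\}^n\to\mathbb R$. We observe $Y_i=y_i(Z)$.

**Assumption 1 (Neighborhood interference).** Each $y_i(z)$ depends only on $z_{\mathcal N_i}$.

The estimand is the total treatment effect $\tau=n^{-1}\sum_i\{y_i(\mathbf 1)-y_i(\mathbf 0)\}$. The network and the covariates are fixed, and every statistic may use them freely. Expectations are over $Z$ and any randomness introduced by the analyst.

For $S\subseteq[n]$, define the *record*
$$
O_S=\big(S,\ Z_S,\ (Y_i:\mathcal N_i\subseteq S)\big).
$$
It is what remains after discarding the treatments outside $S$ and every outcome they could affect. Under Assumption 1, it depends on $Z$ only through $Z_S$. If $S'\subseteq S$, then $O_{S'}$ can be computed from $O_S$.

### 1.3 Related work

Without interference, leave-out predictions give unbiased adjusted estimators (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018). Rubin and van der Laan (2008) choose an adjustment by minimizing an estimated variance. Cohen and Fogarty (2024) calibrate stable predictions so that they do no harm.

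Under interference, Lu et al. (2024) and Wang and Li (2025) prove no-harm results for linear classes of fixed dimension. The closest recent work is Yu et al. (2026). Their neighborhood-excluded cross-fitting is unbiased for any learner, and it is equivalent to an oracle when the predictions converge to a fixed function. Their no-harm procedure is linear and allows dimension $o(n)$ in sparse networks. We drop convergence and allow $e^{o(n)}$ arbitrary learners. Sussman and Airoldi (2017) optimize linear unbiased estimators for a given prior, and Kandiros et al. (2026) study worst-case rates. Our guarantee concerns the leading constant at each population.

Our construction borrows from online learning. Exponential weights and their use for convex aggregation are standard (Juditsky et al., 2005; Cesa-Bianchi and Lugosi, 2006). We evaluate gradients at a running average, as in Cutkosky (2019). Dropping treatments together with the outcomes they affect is the basis of the jackknife of Park and Wager (2026). That subsample averaging stabilizes any bounded algorithm was shown by Soloff et al. (2024). The new step is to run online learning inside an iterated jackknife, where the averaging cancels the noise in the gradients.

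## 2. Combining Outcome-Trained Adjustments

### 2.1 The SNIPE estimator and its cross-fitted adjustments

**Assumption 2 (Low-order interactions).** Each $y_i$ is a polynomial in $z_{\mathcal N_i}$ of degree at most $\beta$.

Cortez-Rodriguez et al. (2023) prove that, under Assumptions 1 and 2, the following estimator is unbiased for $\tau$:
$$
\hat\tau_{\rm unadj}=\frac1n\sum_i\omega_iY_i,\qquad
\omega_i=\sum_{\substack{A\subseteq\mathcal N_i\\1\le|A|\le\beta}}\Big\{\prod_{j\in A}(1-p_j)-\prod_{j\in A}(-p_j)\Big\}\prod_{j\in A}\frac{\xi_j}{p_j(1-p_j)} .
$$
Taking $\beta=d$ makes Assumption 2 vacuous.

A *rule of type* $(b,\rho)$, with $b>0$ and $0<\rho<1$, is any collection of functions $f_j(O_S)\in[-b,b]$, defined for $j\notin S$. Its *cross-fitted adjustment* is
$$
\hat\tau_f=\hat\tau_{\rm unadj}-\frac1n\sum_j\xi_j\bar f_j,\qquad \bar f_j=\mathbb E_S\,f_j(O_{S\setminus j}), \tag{1}
$$
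where $S$ retains each treatment independently with probability $\rho$. Since $\bar f_j$ does not depend on $Z_j$, this estimator is unbiased. Cross-fitting with treatments assigned independently to $k$ folds takes this form with $\rho=1-1/k$ after averaging over splits, and that averaging can only lower the variance.

The class contains the familiar residual estimators. Let $m_i(O_{S\setminus\mathcal N_i})$ be any bounded prediction for unit $i$, with average $\bar m_i$ over $S$. Assigning each monomial of $\omega_i$ to one of its factors gives $\omega_i=\sum_{j\in\mathcal N_i}\xi_j\omega_{ij}$, where $\omega_{ij}$ depends only on $Z_{\mathcal N_i\setminus j}$. The rule
$$
f_j(O_S)=\sum_{i:\,j\in\mathcal N_i}\rho^{1-|\mathcal N_i|}\,\mathbb 1\{\mathcal N_i\setminus j\subseteq S\}\,\omega_{ij}\,m_i(O_{S\setminus\mathcal N_i})
$$
then yields $\hat\tau_f=n^{-1}\sum_i\omega_i(Y_i-\bar m_i)$. The class of Wang and Li (2025) is the case in which $m_i$ is a fixed linear function of the covariates.

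### 2.2 Why trained predictions are not covariates

One might treat the fitted predictions as covariates and select among them by the fixed-covariate variance formula. This can fail even without interference.

**Example 1 (Toy example).** Let $\mathcal N_i=\{i\}$, $p_i=1/2$ and $\chi_i=2Z_i-1$. Units come in pairs $\{i,i'\}$, with $Y_i=\mu_i+0.9\chi_i$ and $\mu_i=\mu_{i'}\in\{-1,1\}$. For fixed predictions $x_i$, the estimator $2n^{-1}\sum_i\chi_i(Y_i-x_i)$ has variance $4n^{-2}\sum_i(\mu_i-x_i)^2$.

This formula gives $4/n$ for $x_i=0$ and $3.24/n$ for $x_i=Y_{i'}$, so it favors adjusting. The adjusted estimator, however, equals $\tau-3.6\,n^{-1}\sum_{\rm pairs}\chi_i\chi_{i'}$. Its true variance is $6.48/n$, which is 62% more than that of the unadjusted estimator.

Here the missing term can be computed by hand. We need a method that accounts for it without opening the learner.

### 2.3 Jackknife aggregation

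We first describe the method for a general family of candidates. Partition the treatments into $J$ blocks, which may be singletons. The partition may be random and independent of $Z$, in which case it is part of every record. We identify a set $R$ of blocks with its union, but $|R|$ always counts blocks. Fix $1\le L<J$ and a finite index set $\Theta$.

For each $R$ with $|R|\ge J-L$, suppose that we can compute from $O_R$ a baseline $T(R)$ and terms $u_a^\theta(R)$, for $a\in R$ and $\theta\in\Theta$, such that
$$
\mathbb E\{u_a^\theta(R)\mid O_{R\setminus a}\}=0. \tag{2}
$$
For a probability vector $w$ on $\Theta$, write $u_a^w=\sum_\theta w_\theta u_a^\theta$. The corresponding candidate is
$$
T^w(R)=T(R)-\frac1{|R|}\sum_{a\in R}u_a^w(R).
$$

To motivate the construction, let $F(R)$ be a current estimator. Moving it in the direction $-u_a^\theta(R)$ lowers its mean squared error at the rate $2\mathbb E[\{F(R)-\tau\}u_a^\theta(R)]$. By (2), the unknown $\tau$ can be replaced by $F(R\setminus a)$. A jackknife difference therefore gives an unbiased estimate of this derivative.

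If $F$ is unstable, this estimate is very noisy. But averaging the values $F(R\setminus a)$ then removes a large amount of variance. Both effects are governed by the same squared differences, and the constants below make the second pay for the first.

**Estimator 1 (Jackknife aggregation).** Fix $B>0$ and a positive probability vector $q$ on $\Theta$. Let $[x]_B$ denote $x$ clipped to $[-B,B]$. We compute an estimate $F(R)$, scores $Q_\theta(R)$, and normalized weights $v_\theta(R)\propto q_\theta e^{Q_\theta(R)}$.

If $|R|=J-L$, set $F(R)=T^q(R)$ and $Q(R)=0$. If $|R|=J-L+k$, for $k=1,\dots,L$ in turn, set
$$
F(R)=\frac1{|R|}\sum_{a\in R}\left[\frac{k}{k+2}F(R\setminus a)+\frac{2}{k+2}\Big\{T(R)-u_a^{v(R\setminus a)}(R)\Big\}\right], \tag{3}
$$
$$
Q_\theta(R)=\frac1{|R|}\sum_{a\in R}\left[Q_\theta(R\setminus a)+\frac{k+1}{8B^2}\big\{F(R)-F(R\setminus a)\big\}\,[u_a^\theta(R)]_B\right]. \tag{4}
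$$
The output is $\hat\tau_{\rm JA}=F([J])$.

By induction, $F(R)$ and $Q(R)$ are functions of $O_R$. Clipping enters only the scores, so it causes no bias.

**Estimator 2 (Aggregation of cross-fitted adjustments).** Let $f^\theta$, $\theta\in\Theta$, be $K$ rules of type $(b,\rho)$. Assign the treatments to $J$ blocks independently and uniformly, and put $\delta=L/J$. For $|R|=m$, let $\pi_{i,m}$ be the fraction of $m$-sets of blocks that contain $\mathcal N_i$. Apply Estimator 1 with uniform $q$, with $B=b\delta^{-1}\sqrt{J/n}$, and with
$$
T(R)=\frac1n\sum_i\frac{\mathbb 1\{\mathcal N_i\subseteq R\}}{\pi_{i,m}}\,\omega_iY_i,\qquad
u_a^\theta(R)=\frac Jn\sum_{j\in a}\xi_j\,\mathbb E_{S'}f_j^\theta\big(O_{S'\cap(R\setminus a)}\big).
$$
Here $S'$ retains each treatment independently with probability $\rho J/(m-1)$, which is less than one under the conditions of Theorem 2.

## 3. Conservative Variance Estimation

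The last step of the recursion supplies a variance estimator at no extra cost:
$$
\widehat{\rm Var}=\sum_{a=1}^J\big\{F([J])-F([J]\setminus a)\big\}^2 .
$$
This is an instance of the Neyman jackknife of Park and Wager (2026).

**Proposition 1.** Under the conditions of Theorem 2, Estimator 2 satisfies $\mathbb E\,\widehat{\rm Var}\ge{\rm Var}(\hat\tau_{\rm JA})$.

## 4. Finite- and Large-Sample Properties

### 4.1 Assumptions

The oracle inequality needs only (2). For cross-fitted adjustments we add a bound on the baseline, and for the limits we add sparsity.

**Assumption 3 (Boundedness).** For every unit and every assignment, $|\omega_iY_i|\le H$.

**Assumption 4 (Sparsity).** The constants $d$ and $H$ do not depend on $n$.

We assume no convergence of predictions or moments, and no invertibility of a Gram matrix. Below, $\sup_y$ ranges over all populations satisfying the stated assumptions.

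### 4.2 An oracle inequality

Let $\mathsf R_m$ be a uniformly random set of $m$ blocks, independent of everything else. Define
$$
V(w)=\max_{J-L\le m\le J}\mathbb E\{T^w(\mathsf R_m)-\tau\}^2 .
$$
As in the theory of cross-validation, a competitor is evaluated on slightly less data. To account for clipping, let $\eta\geq 0$ satisfy
$$
\mathbb E\Big[\max_\theta\mathbb E\big\{(|u_a^\theta(R)|-B)_+^2\mid O_{R\setminus a}\big\}\Big]\le\eta^2\quad\text{for all }R\text{ and }a\in R. \tag{5}
$$
If all terms are bounded by $B$, we may take $\eta=0$.

**Theorem 1 (Oracle inequality).** Under (2) and (5), for every probability vector $w$,
$$
\mathbb E(\hat\tau_{\rm JA}-\tau)^2\le\Big(1+\frac2{L^2}\Big)V(w)+\frac{48B^2\,{\rm KL}(w\|q)}{L^2}+\frac{64\eta^2}{L}.
$$
Moreover, if $T(\mathsf R_m)$ has conditional mean $\tau$ given the partition for every $m$, then so does $\hat\tau_{\rm JA}$.

The vector $w$ may be chosen with knowledge of all potential outcomes. For uniform $q$, the Kullback–Leibler divergence is at most $\log K$. The remainder does not involve the network, the size of the outcomes, or the stability of the candidates.

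### 4.3 Matching exponentially many learners

Write $\hat\tau_w=\sum_\theta w_\theta\hat\tau_{f^\theta}$ for a convex combination of the estimators in (1).

**Theorem 2 (Cross-fitted adjustments).** Suppose that Assumptions 1–3 hold, that $K\ge2$, and that
$$
\delta\le\min\Big\{\frac1{2d},\frac{1-\rho}4\Big\},\qquad \delta^{-5}\log K\le J\le n .
$$
Then Estimator 2 is exactly unbiased, and
$$
n{\rm Var}(\hat\tau_{\rm JA})\le\min_w\,n{\rm Var}(\hat\tau_w)+90\Delta,\qquad
\Delta=d^3H^2\delta+\frac{b^2\sqrt\delta}{(1-\rho)^{3/2}} .
$$

For an integer $s$, take
$$
J=s^5\lceil\log K\rceil,\qquad L=J/s. \tag{6}
$$
The recursion visits at most $2^J\le K^{2s^5}$ sets. For any fixed accuracy, it therefore needs only polynomially many (in $K$) subsample-averaged fits of the learners. Taking the largest $s$ with $J\le n$ gives the following.

**Corollary 1 (No cost of selection).** Under Assumptions 1–4, fix $(b,\rho)$ and suppose that $K\geq2$ and $\log K=o(n)$. Then, for a constant $C$ and all large $n$,
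$$
\sup_y\ n\Big\{{\rm Var}(\hat\tau_{\rm JA})-\min_w{\rm Var}(\hat\tau_w)\Big\}\le C\Big(\frac{\log K}{n}\Big)^{1/10}\longrightarrow0 .
$$

Including the zero rule gives a no-harm guarantee relative to SNIPE. The list may contain every configuration of a learning pipeline that can be described in $o(n)$ bits, including its covariate subset, architecture and tuning parameters. An adviser who knows all potential outcomes and picks the configuration thus has no first-order advantage over Estimator 2.

### 4.4 One estimator for all algorithms

An *algorithm* specifies a rule for each $n$, with a type that does not depend on $n$. Computer programs that specify algorithms form a countable collection.

**Corollary 2 (Simultaneous efficiency).** Suppose that Assumptions 1–4 hold. Fix a countable collection of algorithms. For each $n$, let $\mathcal Y_1,\dots,\mathcal Y_{K_n}$ be nonempty sets of populations, with $\log K_n=o(n)$. There is one sequence of exactly unbiased estimators $\hat\tau$ with both of the following properties.

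(a) For each algorithm $f$ in the collection, and for $f=0$,
$$
\limsup_n\ \sup_y\ n\{{\rm Var}(\hat\tau)-{\rm Var}(\hat\tau_f)\}\le0 .
$$

(b) For each $(b,\rho)$, with the infimum taken over all rules of that type,
$$
\limsup_n\ \max_k\Big\{\sup_{y\in\mathcal Y_k}n{\rm Var}(\hat\tau)-\inf_f\sup_{y\in\mathcal Y_k}n{\rm Var}(\hat\tau_f)\Big\}\le0 .
$$

For example, suppose that outcomes and covariates take finitely many values. Classify populations by the histogram of their radius-$r$ neighborhoods, labeled with covariates and potential outcomes. The number of classes is polynomial in $n$ for fixed $r$, so $r$ may grow slowly. Part (b) then matches an analyst who is told this histogram and may use any rule of the given type, however nonlocal. The conclusion holds on every bounded-degree network, including expanders.

### 4.5 Lower bounds

**Theorem 3 (Sharpness).** Let $p_j=1/2$ for all $j$. In each setting below, every estimator $\hat\tau$, possibly biased or randomized, satisfies the stated inequality at some population with outcomes in $\{-1,0,1\}$.

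(a) For integers $4\le M\le L\le n/2$, there are a network and $K=2^M$ candidates satisfying (2), with singleton blocks and terms bounded by some $B>0$, such that
$$
\mathbb E(\hat\tau-\tau)^2\ge\min_wV(w)+cB^2\log K/L^2,
$$
where $c>0$ is an absolute constant.

(b) Without interference, for $4\le M\le n$ and any $\rho$, there are $2^M+1$ rules of type $(4,\rho)$ such that
$$
n\mathbb E(\hat\tau-\tau)^2\ge\min_\theta n{\rm Var}(\hat\tau_{f^\theta})+e^{-4}M/n .
$$

(c) Without interference, if $n\geq4$ and $\rho=1$ is allowed in (1), there are three rules with $b=4$ such that
$$
n\mathbb E(\hat\tau-\tau)^2\ge\min_\theta n{\rm Var}(\hat\tau_{f^\theta})+e^{-4}.
$$

By part (b), the threshold in Corollary 1 is exact. Part (c) shows that pure leave-one-out learners cannot be matched in general. By Corollary 1, averaging them over subsamples that keep 99% of the treatments removes the obstruction.

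## 5. Discussion

The guarantee of Wang and Li (2025) extends from a fixed linear class to any subexponential family of bounded cross-fitted learners, and in general no further. Low-order interactions serve only to make the baseline unbiased. Theorem 2 holds, with the same proof, for any estimand that has an unbiased estimator $n^{-1}\sum_i\omega_iY_i$ with $\omega_i$ depending on $Z_{\mathcal N_i}$. This includes average direct and indirect effects. Theorem 1 holds under any design for which (2) can be arranged.

Three limitations remain. First, the exponent in the running time is large, so the exact recursion is not yet a practical procedure, and we report no simulations. Second, we prove no central limit theorem and no bound on how conservative $\widehat{\rm Var}$ is. Third, Corollary 2 establishes efficiency among cross-fitted adjustments. We do not know whether estimators outside this class can have smaller local minimax risk on general networks.

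## Appendix A. Proofs of Theorems and Propositions

### A.1 Proof of Theorem 1

Fix the population and $w$. Write $V=V(w)$ and $\kappa={\rm KL}(w\|q)$. Order the blocks uniformly at random, independently of everything else. Let $R_k$ consist of the first $J-L+k$ blocks, and let $a_k$ be the last of them. Put
$$
F_k=F(R_k),\quad Q_k=Q(R_k),\quad v_k=v(R_k),\quad D_k=F_k-F_{k-1},\quad r_k=\mathbb E(F_k-\tau)^2 .
$$
Let $\mathbb E_k$ denote expectation given $R_k$, $Z$ and the partition. Under $\mathbb E_k$, the block $a_k$ is uniform on $R_k$. Let $u_k$ be the vector $(u^\theta_{a_k}(R_k))_\theta$, and define
$$
x_k=\langle w-v_{k-1},u_k\rangle,\qquad \bar x_k=\langle w-v_{k-1},[u_k]_B\rangle .
$$

*Step 1: the risk recursion.* For $k\geq1$, equation (3) reads
$$
(k+2)F_k=k\,\mathbb E_kF_{k-1}+2T(R_k)-2\,\mathbb E_k\langle v_{k-1},u_k\rangle . \tag{7}
$$
Equivalently, $k\,\mathbb E_kD_k=2\{T^w(R_k)-F_k\}+2\,\mathbb E_kx_k$. Expanding $r_{k-1}=\mathbb E(F_k-\tau-D_k)^2$ therefore gives
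$$
k(r_k-r_{k-1}+\mathbb ED_k^2)=4\,\mathbb E\big[(F_k-\tau)\{T^w(R_k)-F_k\}\big]+4\,\mathbb E[(F_k-\tau)x_k].
$$
By convexity of the square, the first term on the right is at most $2(V-r_k)$.

Given the order and $O_{R_{k-1}}$, both $F_{k-1}$ and $v_{k-1}$ are fixed, and $u_k$ has mean zero by (2). Hence $\mathbb E[(F_{k-1}-\tau)x_k]=0$, and the second term equals $4\mathbb E[D_kx_k]$. Multiplying by $k+1$, we obtain
$$
(k+1)(k+2)r_k-k(k+1)r_{k-1}\le2(k+1)V+4(k+1)\mathbb E[D_kx_k]-k(k+1)\mathbb ED_k^2 . \tag{8}
$$

*Step 2: exponential weights.* Let $\Psi(s)=\log\sum_\theta q_\theta e^{s_\theta}-\langle w,s\rangle$. This function is convex and $\Psi(0)=0$. By the Gibbs variational inequality, $\Psi\ge-\kappa$.

With $c_k=(k+1)D_k/(8B^2)$, equation (4) reads $Q_k=\mathbb E_k(Q_{k-1}+c_k[u_k]_B)$. Hoeffding's lemma, applied to the distribution $v_{k-1}$ on $\Theta$, gives pointwise
$$
\Psi(Q_{k-1}+c_k[u_k]_B)\le\Psi(Q_{k-1})-c_k\bar x_k+c_k^2B^2/2 .
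$$
Apply Jensen's inequality, take expectations and multiply by $32B^2$:
$$
4(k+1)\mathbb E[D_k\bar x_k]\le32B^2\,\mathbb E\{\Psi(Q_{k-1})-\Psi(Q_k)\}+\tfrac14(k+1)^2\,\mathbb ED_k^2 . \tag{9}
$$

*Step 3: clipping.* If a probability vector $w'$ is a function of $O_{R\setminus a}$, then Jensen's inequality and (5) give
$$
\mathbb E\big\langle w',\,u_a(R)-[u_a(R)]_B\big\rangle^2\le\eta^2 . \tag{10}
$$
Thus $\mathbb E(x_k-\bar x_k)^2\le4\eta^2$. Using $4st\le s^2/4+16t^2$,
$$
4(k+1)\mathbb E[D_k(x_k-\bar x_k)]\le\tfrac14(k+1)^2\,\mathbb ED_k^2+64\eta^2 . \tag{11}
$$

*Step 4: summation.* Insert (9) and (11) into (8). The coefficient of $\mathbb ED_k^2$ becomes $(k+1)^2/2-k(k+1)$, which is nonpositive. Summing over $k=1,\dots,L$ gives
$$
(L+1)(L+2)(r_L-V)\le2(r_0-V)+32B^2\kappa+64L\eta^2 .
$$
By (10) and Pinsker's inequality, the $L^2$ norm of $T^q(R_0)-T^w(R_0)$ is at most $B\|q-w\|_1+2\eta\le B\sqrt{2\kappa}+2\eta$. Hence $r_0\le2V+8B^2\kappa+16\eta^2$, and
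$$
(L+1)(L+2)(r_L-V)\le2V+48B^2\kappa+(64L+32)\eta^2 .
$$
Since $F_L=\hat\tau_{\rm JA}$, the stated inequality follows.

Finally, condition on the partition. By (2), $F_0$ has the same mean as $T(R_0)$, and the last term of (7) has mean zero. Unbiasedness follows from (7) by induction. ∎

### A.2 Proof of Theorem 2

Fix the population. For a function $g$ of $Z$, let $\hat g(A)$ be its coefficients in the orthonormal basis $\prod_{j\in A}\xi_j/\sigma_j$, where $\sigma_j^2=p_j(1-p_j)$. Define $\|g\|_{(r)}^2=\sum_A(|A|+1)^r\hat g(A)^2$.

**Lemma 1 (Subsample averaging).**

(a) If each $h_j$ is free of $Z_j$, then $\mathbb E(\sum_j\xi_jh_j)^2\le\sum_j\|h_j\|_{(1)}^2$.

(b) Let $S$ retain each treatment independently with probability at most $\rho_1<1$. Suppose that $g_S$ depends only on $Z_S$ and that $|g_S|\le b$. Then $g=\mathbb E_Sg_S$ satisfies $\|g\|^2_{(1)}\le b^2/(1-\rho_1)$ and $\|g\|_{(2)}\le2b/(1-\rho_1)$.

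(c) Let $S_1$ and $S_2$ be independent subsets that retain each element independently with probabilities $\pi$ and $\rho/\pi$, where $\rho\le\pi<1$. If $|\phi|\le b$, then
$$
{\rm Var}\big[\mathbb E\{\phi(S_1\cap S_2)\mid S_1\}\big]\le b^2(1-\pi)/(1-\rho).
$$

*Step 1: the conditions of Theorem 1.* For $J-L\le m\le J$, put $\pi=(m-1)/J$ and $\rho_1=(1+\rho)/2$. Then $\pi\ge1-2\delta\ge\rho_1$, so $\rho/\pi\le\rho_1$. A union bound gives $\pi_{i,m}\ge1-d\delta\ge1/2$. Thus Estimator 2 is well defined.

Given $Z$ and the partition, $T(\mathsf R_m)$ has mean $\hat\tau_{\rm unadj}$. Given $O_{R\setminus a}$, the term $u_a^\theta(R)$ is a linear combination of the independent variables $\xi_j$, $j\in a$, with coefficients bounded by $bJ/n$. So (2) holds, and $\hat\tau_{\rm JA}$ is unbiased given the partition.

If block $a$ has $n_a$ members, the conditional fourth moment of $u_a^\theta(R)$ is at most $(bJ/n)^4n_a^2$. Since $J\le n$, we have $\mathbb En_a^2\le2(n/J)^2$. Also, $(|u|-B)_+^2\le u^4/(16B^2)$. Therefore (5) holds with $\eta^2=b^2\delta^2J/(8n)$, and
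$$
n\Big(\frac{48B^2\log K}{L^2}+\frac{64\eta^2}L\Big)=\frac{48b^2\log K}{\delta^4J}+8b^2\delta\le56b^2\delta\le28\Delta . \tag{12}
$$

*Step 2: withholding blocks from the baseline.* By symmetry of the block labels, we may replace $\mathsf R_m$ by $R=\{1,\dots,m\}$ when computing $V(w)$. The weight $W_i=\mathbb 1\{\mathcal N_i\subseteq R\}/\pi_{i,m}$ depends only on the labels in $\mathcal N_i$. It has mean one and variance at most $2d\delta$. Each neighborhood meets at most $d^2$ neighborhoods. Hence $\mathbb E\{T(R)\mid Z\}=\hat\tau_{\rm unadj}$, and
$$
n\,\mathbb E\{T(R)-\hat\tau_{\rm unadj}\}^2\le2d^3H^2\delta . \tag{13}
$$

*Step 3: withholding blocks from the learners.* The rule $f=\sum_\theta w_\theta f^\theta$ has type $(b,\rho)$. For $j$ in block $a\in R$, write $\tilde f_j=\mathbb E_{S'}f_j(O_{S'\cap(R\setminus a)})$, and set $\tilde f_j=0$ for $j\notin R$. With $h_j=(J/m)\tilde f_j-\bar f_j$,
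$$
T^w(R)-\hat\tau_w=T(R)-\hat\tau_{\rm unadj}-\frac1n\sum_j\xi_jh_j .
$$
Given that $j$ lies in block $a\in R$, the set $R\setminus a$ retains each other treatment independently with probability $\pi$. Given also $Z$, the variable $\tilde f_j$ therefore has mean $\bar f_j$. By Lemma 1(c), its variance is at most $2\delta b^2/(1-\rho)$. Since $j\in R$ with probability $m/J$,
$$
\mathbb E(h_j\mid Z)=0,\qquad
\mathbb Eh_j^2\le\Big(\frac Jm-1\Big)b^2+\frac{2\delta b^2}{1-\rho}\le\frac{4\delta b^2}{1-\rho}.
$$
For each fixed partition, $h_j$ is free of $Z_j$, and Lemma 1(b) gives $\|h_j\|_{(2)}\le12b/(1-\rho)$. By Cauchy–Schwarz,
$$
\mathbb E\|h_j\|_{(1)}^2\le(\mathbb Eh_j^2)^{1/2}\big(\mathbb E\|h_j\|_{(2)}^2\big)^{1/2}\le24b^2\sqrt\delta\,(1-\rho)^{-3/2}.
$$
Lemma 1(a) and (13) now give $n\mathbb E\{T^w(R)-\hat\tau_w\}^2\le48\Delta$. This difference has mean zero given $Z$, so
$$
nV(w)\le n{\rm Var}(\hat\tau_w)+48\Delta . \tag{14}
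$$

*Step 4: conclusion.* Local dependence gives $n{\rm Var}(\hat\tau_{\rm unadj})\le d^2H^2$. With Lemma 1(a) and (b), it follows that $n{\rm Var}(\hat\tau_w)\le2d^2H^2+2b^2/(1-\rho)$. Since $L\ge\delta^{-4}\log2$ and $\delta\le1/4$, we have $2/L^2\le\delta$. Thus $2nV(w)/L^2\le14\Delta$. Substituting this bound, (12) and (14) into Theorem 1 proves the result. ∎

### A.3 Proof of Proposition 1

Condition on the partition. The treatments in different blocks are independent, and $F([J]\setminus a)$ is free of those in block $a$. The inequality of Efron and Stein (1981) bounds the variance of $\hat\tau_{\rm JA}$ by $\sum_a\mathbb E\,{\rm Var}(\hat\tau_{\rm JA}\mid Z_{[J]\setminus a})$. Each summand is at most $\mathbb E\{F([J])-F([J]\setminus a)\}^2$. The conditional mean is $\tau$ for every partition, so averaging over partitions completes the proof. ∎

### A.4 Proofs of Corollaries 1 and 2

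For Corollary 1, use (6) with $s=\lfloor(n/\lceil\log K\rceil)^{1/5}\rfloor$. Then $\delta=1/s\to0$, so Theorem 2 applies for large $n$, with $\Delta=O(s^{-1/2})$.

For Corollary 2, note first that the classes of adjustments are nested. Suppose that $b\le b'$ and $\rho\le\rho'$. Replace $f_j(O_S)$ by $\mathbb E_{S'}f_j(O_{S\cap S'})$, where $S'$ has retention probability $\rho/\rho'$. This expresses an adjustment of type $(b,\rho)$ as one of type $(b',\rho')$.

Put $K=K_n+n+1$ and choose $s$ as above. Set $b_n=s^{1/16}$ and $\rho_n=1-s^{-1/8}$. Form a list of $K$ rules, with repetitions if needed, that contains:

- the zero rule;
- each of the first $n$ algorithms whose type satisfies $b\le b_n$ and $\rho\le\rho_n$;
- for each $k$, a rule that comes within $1/n$ of the infimum in (b) for type $(b_n,\rho_n)$.

Theorem 2 applies for large $n$, with $\Delta=O(s^{-3/16})\to0$. For the remaining $n$, use $\hat\tau_{\rm unadj}$. Every fixed algorithm eventually appears in the list, and every fixed type is eventually contained in $(b_n,\rho_n)$. Both claims follow. ∎

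### A.5 Proof of Theorem 3

Let $s$ be odd, and take disjoint sets $C_1,\dots,C_M$ of $s$ units each. In each $C_\ell$, one unit, the leader, has neighborhood $C_\ell$. All other units have only a self-loop and have outcome zero.

Put $\chi_\ell=\prod_{j\in C_\ell}(2Z_j-1)$. Consider the populations in which each leader's outcome $Y_\ell$ is one of the three functions $1$, $-1$ and $\chi_\ell$. Then $\tau=(2/n)\,\#\{\ell:y_\ell=\chi_\ell\}$. Call a population *null* if all these functions are constant.

**Lemma 2.** If $M\ge4$, every estimator has mean squared error at least $e^{-4}M/n^2$ at some null population, or at least $9M/n^2$ at some population in this family.

It therefore suffices to exhibit a benchmark that is zero at every null population and at most $8M/n^2$ throughout the family. Every estimator then exceeds the benchmark somewhere by at least $e^{-4}M/n^2$.

(a) Let $s$ be the largest odd integer not exceeding $n/(2L)$, so that $s\ge n/(6L)$. For $|R|=m$, put $W_\ell=\mathbb 1\{C_\ell\subseteq R\}/\mathbb P(C_\ell\subseteq\mathsf R_m)$. The denominator is at least $1-sL/n\ge1/2$. For $\theta\in\{-1,1\}^M$, define
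$$
T(R)=\frac2n\sum_\ell W_\ell\chi_\ell Y_\ell,\qquad
u_j^\theta(R)=\frac{2m}{ns}W_\ell\chi_\ell\theta_\ell\quad(j\in C_\ell),
$$
and set the remaining terms to zero. Condition (2) holds, and the terms are bounded by $B=4/s$.

Candidate $\theta$ equals $(2/n)\sum_\ell W_\ell\chi_\ell(Y_\ell-\theta_\ell)$, so one candidate is identically zero at each null population. Uniform weights give $T^q=T$, which is unbiased. Under $\mathsf R_m$, the $W_\ell$ are pairwise nonpositively correlated and satisfy $\mathbb EW_\ell^2\le2$. The variables $\chi_\ell Y_\ell$ are independent signs with nonnegative means. Hence $V(q)\le8M/n^2$. Finally, $B^2\log K/L^2\le400M/n^2$, so we may take $c=e^{-4}/400$.

(b) Take $s=1$, so that $\hat\tau_{\rm unadj}=(2/n)\sum_\ell\chi_\ell Y_\ell$. Its variance is at most $4M/n^2$. Use the zero rule and, for each $\theta\in\{-1,1\}^M$, the constant rule that equals $4\theta_\ell$ at leader $\ell$ and zero elsewhere. At each null population, one of these rules has variance zero.

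(c) Take $s=1$ and $M=n$. Use the zero rule and the two rules $f_j=\pm4\prod_{i\ne j}{\rm sign}(Y_i)$. At a null population, $\prod_iY_i$ is a fixed sign. For that choice of sign, $f_j=4Y_j$, and the estimator is identically zero. The zero rule has variance at most $4/n$ throughout the family. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

(a) The coefficient of $\sum_j\xi_jh_j$ at $A$ is $\sum_{j\in A}\sigma_j\hat h_j(A\setminus j)$. Its square is at most $|A|\sum_{j\in A}\hat h_j(A\setminus j)^2$. Sum over $A$.

(b) We have $\hat g_S(A)=0$ unless $A\subseteq S$. By Cauchy–Schwarz, $\hat g(A)^2\le\rho_1^{|A|}\,\mathbb E_S\hat g_S(A)^2$. Parseval's identity then gives $\|g\|_{(r)}^2\le b^2\max_k(k+1)^r\rho_1^k$. For $0\le t<1$, we have $(k+1)t^k\le1/(1-t)$. Apply this with $t=\rho_1$ when $r=1$. When $r=2$, apply it with $t=\sqrt{\rho_1}$ and use $1-\sqrt{\rho_1}\ge(1-\rho_1)/2$.

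(c) Let $e_j$ and $e'_j$ be the standardized indicators of $j\in S_1\cap S_2$ and $j\in S_1$. Then $\mathbb E(e_j\mid S_1)=\lambda e_j'$, where
$$
\lambda^2=\frac{(\rho/\pi)(1-\pi)}{1-\rho}\le\frac{1-\pi}{1-\rho}\le1 .
$$
Conditioning on $S_1$ sends $\prod_{j\in A}e_j$ to $\lambda^{|A|}\prod_{j\in A}e'_j$. Both systems of products are orthonormal. Expanding $\phi$ in the first system shows that the variance in question is at most $\lambda^2{\rm Var}(\phi)\le\lambda^2b^2$. ∎

### B.2 Proof of Lemma 2

Draw the leaders' outcome functions independently: $\chi_\ell$ with probability $\gamma$, and each constant with probability $(1-\gamma)/2$. Write $\mathbb E_\gamma$ for expectation over this prior and the experiment. The likelihood ratio of the observed data, relative to $\gamma=0$, is $\Lambda=\prod_\ell(1+\gamma\chi_\ell Y_\ell)$. For $\gamma=2/\sqrt M$,
$$
\mathbb E_0\Lambda^2=(1+\gamma^2)^M\le e^4,\qquad \mathbb E_\gamma\tau=4\sqrt M/n .
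$$
If the first alternative of the lemma fails, then $\mathbb E_0\hat\tau^2\le e^{-4}M/n^2$. Cauchy–Schwarz gives $|\mathbb E_\gamma\hat\tau|=|\mathbb E_0(\Lambda\hat\tau)|\le\sqrt M/n$. Therefore $\mathbb E_\gamma(\hat\tau-\tau)^2\ge9M/n^2$, and some population in the family has at least this risk. ∎
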